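\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsfonts,amssymb,mathtools,enumerate}

\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{pro}{\textbf{Proposition}}
\newtheorem{cor}{\textbf{Corollary}}
\newtheorem{defn}{\textbf{Definition}}
\newtheorem{pb}{\textbf{Problem}}
\newtheorem{assumption}{\textbf{Assumption}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\tr}{\operatorname{tr}}

\title{\LARGE \bf Global distributed pose estimation from bearings on networks with cycles and moving lines of sight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study networks of translating and rotating agents that measure body-frame velocities and bearings. At least one agent knows its pose, speeds are bounded, link lengths are bounded above and below, and links may be intermittent. The directed interaction graph may contain cycles, provided their edges are two-way, directly or by relaying. We impose a condition on the lines of sight. It holds, for instance, if bearings are mutual and each strongly connected component is connected by links whose lines keep moving. Under this condition, the poses are uniformly localizable if and only if the positions would be so with all attitudes known, that is, if and only if the grounded bearing Laplacians are persistently exciting. In that case a distributed observer, with a fixed number of states per agent and per link and one sufficiently large parameter, converges exponentially from every initial condition. A six-agent formation, ambiguous at rest and localizable in translation, shows that the line-of-sight condition cannot be omitted.
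\end{abstract}

\section{INTRODUCTION}
Localizing a network from inter-agent bearings is a linear problem when the attitudes are known. A static undirected network is then localizable exactly when its grounded bearing Laplacian is nonsingular \cite{ZZ}, and for moving agents persistence of excitation takes the place of nonsingularity \cite{Tang,TL}. A camera, however, reports bearings in its own frame. Estimating the attitudes as well makes the problem nonconvex, and the measurements may then admit several isolated solutions.

The distributed schemes closest to ours avoid this difficulty by ordering the agents \cite{TAA,BT22,BT}. In particular, Boughellaba and Tayebi \cite[Theorem 2]{BT} prove almost global asymptotic stability for agents that rotate at fixed positions. Their graph is acyclic, it has two leaders, and each follower shares mutual, non-collinear bearings with at least two predecessors. They leave simultaneous translation and rotation open. Their hybrid observer in \cite{BThyb} is global and allows translation, but it needs measured relative attitudes on an undirected tree. Relative attitudes can be computed from bearings when neighbors observe a common third agent \cite{Tran18}. The recent observers of Presenza \emph{et al.} \cite{P1,P2} allow motion and cycles and need no mutual bearings. They are locally exponentially stable, and they use bearing rates and angle rigidity at every instant. Batch estimation from bearings and odometry by semidefinite relaxation is studied in \cite{Wang}.

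This paper shows that, under a condition on the lines of sight (Assumption \ref{a3}), not knowing the attitudes does not shrink the class of localizable networks. Theorem \ref{thm2} proves that the linear excitation test for known attitudes is necessary and sufficient for global pose localizability. It also proves that an explicit distributed observer, with one parameter large enough, converges exponentially from every initial state whenever the test is passed. The theorem covers all networks of \cite{BT}, for which no tuning is needed. It also allows translation, a single leader, intermittent links, and cycles of two-way edges among followers that cannot be localized one after another. We do need a leader and some mutual bearings, so our result and those of \cite{P1,P2} do not contain each other.

The main observation is that two agents looking at each other share a line, and not only a direction. A line that moves parallel to itself reveals their relative attitude, although their bearing is constant and their distance stays unobservable. When the line also turns slightly, the unknown distance corrupts this information. We construct a normalization that makes the corruption uniformly small, and then close the loop between attitudes and positions by a small-gain argument.

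Several tools are borrowed. Estimating attitudes outside $SO(3)$ appears in \cite{Batista,LeeAhn}, and exploiting past vector measurements in \cite{Batista,Yi}. The convex hull of $SO(3)$ is described in \cite{SPW} and used for consensus in \cite{Matni}. Our projected dynamics follow a normal map \cite{Rob}, and their analysis adapts the classical excitation argument of \cite{And}.

Section \ref{s2} fixes the notation and Section \ref{s3} states the problem. The observer and the proofs are in Section \ref{s4}. Section \ref{s5} works out an example, and Section \ref{s6} concludes.

\section{PRELIMINARIES}\label{s2}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm of a vector, a matrix (the Frobenius norm) or a tuple of these. The matrix $[x]^\times$ satisfies $[x]^\times y=x\times y$. For a unit vector $b$, let $P_b:=I_3-bb^\top$.

Let $\pi$ be the Euclidean projection onto a closed convex set containing $0$. We use the following standard facts. The maps $\pi(x)$ and $x-\pi(x)$ are nonexpansive, their inner product is nonnegative, and $\frac12\|x-\pi(x)\|^2$ is continuously differentiable with gradient $x-\pi(x)$.

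Let $\mathcal K\subset\R^{3\times3}$ be the convex hull of $SO(3)$ and $\Pi$ the projection onto it. One has $\Pi(XR)=\Pi(X)R$ for $R\in SO(3)$. In practice, $\Pi$ is evaluated by a singular value decomposition with factors in $SO(3)$, followed by a projection of the signed singular values onto the tetrahedron of diagonal matrices in $\mathcal K$.

\subsection{Graph Theory}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $n$ agents. An edge $(i,j)$ means that $i$ receives information from $j$, and $\mathcal N_i:=\{j:(i,j)\in\mathcal E\}$. The underlying unordered pair $\{i,j\}$ is a \emph{link}. The set $\mathcal V_i$ consists of $i$ and all agents to which $i$ has a directed path. These are the agents whose information can reach $i$.

The agents are divided into leaders, for which $\mathcal N_i=\emptyset$, and followers. A \emph{component} is a strongly connected component made of followers. For a component $\C$, let $\mathcal E_\C$ be the set of links $\{i,j\}$ with $i\in\C$ and $j\in\mathcal N_i$. The components can be ordered so that each receives information only from itself, from earlier components and from leaders.

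\section{PROBLEM STATEMENT}\label{s3}
The pose $(R_i,p_i)\in SO(3)\times\R^3$ of agent $i$ obeys
\begin{equation}\label{kin}
\dot R_i=R_i[\omega_i]^\times,\qquad \dot p_i=R_iv_i,\qquad t\ge0.
\end{equation}
For each link, define
\[
d_{ij}:=\|p_j-p_i\|,\quad b_{ij}:=\frac{p_j-p_i}{d_{ij}},\quad b^i_{ij}:=R_i^\top b_{ij}.
\]
A measurable function $a_{ij}=a_{ji}$ with values in $\{0,1\}$ indicates when the link is visible. On a visible \emph{mutual} link, $i$ measures $b^i_{ij}$ and $j$ measures $b^j_{ji}$. On a visible \emph{single} link, only one designated end measures its bearing. Let $\mathcal M_i\subseteq\mathcal N_i$ be the neighbors joined to $i$ by mutual links. In \cite{BT}, all links are mutual and always visible, and $v_i=0$.

\begin{assumption}\label{a1}
Agent $i$ measures $\omega_i$ and $v_i$, which are measurable and locally bounded. There are positive constants such that $\|v_i\|\le\bar v$ for all agents and $\underline d\le d_{ij}\le\bar d$ for all links, at all times.
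\end{assumption}

\begin{assumption}\label{a2}
The leaders know their poses, and each follower has a directed path to some leader. If $(i,j)\in\mathcal E$ lies on a directed cycle, then $(j,i)\in\mathcal E$.
\end{assumption}

The last requirement can always be met if messages may be relayed without delay, since the rest of the cycle then provides the reverse edge. Adding such edges changes neither the links, the components, nor the sets $\mathcal V_i$.

Given $\mu>0$, a mutual link $\{i,j\}$ is \emph{moving} on a time window if it is visible throughout some subinterval $[s_1,s_2]$, and $p_i(s_2)$ or $p_j(s_2)$ is at distance at least $\mu$ from the line through $p_i(s_1)$ and $p_j(s_1)$. The bearing itself need not change.

\begin{assumption}\label{a3}
There are $T,\mu>0$ such that, for each window $[t,t+T]$, each component has a partition $\C_1,\dots,\C_r$ with the following properties. Every block $\C_k$ is a singleton or is connected by moving links. Moreover, the set $\mathcal B_k$ of edges from $\C_k$ to agents outside $\C_k\cup\dots\cup\C_r$ satisfies at least one of these conditions:
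\begin{enumerate}[a)]
\item $\mathcal B_k$ contains a moving link;
\item $\int_t^{t+T}\sum a_{ij}P_{b_{ij}}\,ds\succeq\mu I_3$, where the sum is over the mutual links of $\mathcal B_k$;
\item $k=r$ and all links of $\mathcal B_r$ are mutual.
\end{enumerate}
\end{assumption}

The partition may depend on $t$ and is not known to the agents. The assumption holds in each of the following cases.
\begin{itemize}
\item All links are mutual, and on each window every component is connected by moving links. Take $r=1$ and use c). On an acyclic graph this requires no motion.
\item On each window, every follower has a directed path of moving links to a leader. Order the singletons by the length of the shortest such path and use a). All other links may be single.
\item The network satisfies the assumptions of \cite{BT} after some edges are deleted. Order the singletons as in \cite{BT} and use b).
\end{itemize}

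The next condition is the persistence of excitation of the grounded bearing Laplacian of each component; compare \cite{ZZ,Tang}. It does not involve the attitudes.

\begin{defn}\label{dpe}
The network is \emph{bearing excited} if there are $T,\mu>0$ such that
\begin{equation}\label{pe}
\int_t^{t+T}\!\!\sum_{\{i,j\}\in\mathcal E_\C}a_{ij}\|P_{b_{ij}}(x_i-x_j)\|^2ds\ge\mu\|x\|^2
\end{equation}
for all $t\ge0$, all components $\C$, and all constant $x\in(\R^3)^n$ that vanish outside $\C$.
\end{defn}

Increasing $T$ and decreasing $\mu$ preserves both \eqref{pe} and Assumption \ref{a3}, so we use the same constants in both.

We also need a notion of localizability that refers to no particular observer. A \emph{rival} on $[t,t+\tau]$ is a solution $(R_k',p_k')_{k\in\mathcal V}$ of \eqref{kin} with the true body-frame velocities, the true leader poses, and link lengths in $(0,2\bar d]$. Its discrepancy at follower $i$ is
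\[
\Delta_i:=\int_t^{t+\tau}\sum a_{kl}\|(b^k_{kl})'-b^k_{kl}\|\,ds.
\]
The sum runs over the bearings measured on edges whose receiving end is in $\mathcal V_i$. Thus, as in the observer of \cite{BT}, the bearings of an edge are treated as data of the agent that receives along it. If the followers form one component, all bearings are counted.

\begin{defn}\label{dloc}
The poses are \emph{uniformly localizable} if for every $\varepsilon>0$ there are $\tau,\delta>0$ with the following property. For all $t\ge0$ and all followers $i$, every rival on $[t,t+\tau]$ with $\Delta_i\le\delta$ satisfies
\[
\|R_i'-R_i\|+\|p_i'-p_i\|\le\varepsilon\quad\text{at time }t+\tau.
\]
The positions are \emph{uniformly localizable with known attitudes} if this holds for the rivals with $R_k'=R_k$ for all $k$.
\end{defn}

Rivals need not be close to the true motion, so the notion is global. If it fails, then on arbitrarily long windows an arbitrarily small bearing noise makes two well separated poses produce the same data, and no estimator can tell them apart.

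\begin{pb}
Under Assumptions \ref{a1}--\ref{a3}, determine when the poses are uniformly localizable. Find a distributed observer that converges exponentially from every initial condition whenever they are.
\end{pb}

\section{MAIN RESULTS}\label{s4}
The observer has gains $k_R,k_p>0$ and a parameter $\kappa\ge\max\{1,\bar d\}$. Unless stated otherwise, $c$ denotes a positive constant that may change from line to line and depends only on $\mathcal G,k_R,k_p,T,\mu,\bar v,\underline d,\bar d$. It never depends on $\kappa$ or on the initial conditions.

\subsection{Vector Measurements from a Shared Line of Sight}
Each end $i$ of a mutual link $\{i,j\}$ runs the filter
\begin{equation}\label{filt}
\begin{aligned}
\dot\eta^i_{ij}&=-\omega_i\times\eta^i_{ij}-\eta^i_{ij}+a_{ij}b^i_{ij},\\
\dot\zeta^i_{ij}&=-\omega_i\times\zeta^i_{ij}-\zeta^i_{ij}-v_i\times\eta^i_{ij}.
\end{aligned}
\end{equation}
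It averages the Pl\"ucker coordinates of the past lines of sight, with moments taken about the current position of $i$.

Let $\hat p_i$ be the position estimates, with $\hat p_i=p_i$ for leaders, and let $\tilde p_i:=\hat p_i-p_i$. With $h(A):=A/\sqrt{1+\|A\|^2}$, set
\begin{align}
\hat d_{ij}&:=\min\{\kappa,\|\hat p_i-\hat p_j\|\},\nonumber\\
\xi^i_{ij}&:=\zeta^i_{ij}-\tfrac12\hat d_{ij}\,b^i_{ij}\times\eta^i_{ij},\nonumber\\
U^i_{ij}&:=h\big([b^i_{ij}]^\times\,[\,\kappa^2\eta^i_{ij}\ \ \xi^i_{ij}\,]\big)\in\R^{3\times2}.\label{U}
\end{align}
While the link to $j\in\mathcal M_i$ is visible, follower $i$ receives $(\hat p_j,b^j_{ji},\eta^j_{ji},\zeta^j_{ji})$ and forms the $3\times5$ matrices
\begin{align*}
S^i_{ij}&:=\big[\,b^i_{ij},\ U^i_{ij},\ [b^i_{ij}]^\times U^i_{ij}\,\big],\\
S^j_{ij}&:=\big[-b^j_{ji},\ U^j_{ji},\ -[b^j_{ji}]^\times U^j_{ji}\,\big].
\end{align*}
Both have norm at most $\sqrt3$. We show that they approximate one matrix, expressed in the two body frames.

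In the inertial frame, $\eta_{ij}:=R_i\eta^i_{ij}$ and $\zeta_{ij}:=R_i\zeta^i_{ij}$ satisfy
\begin{equation}\label{ifilt}
\dot\eta_{ij}=-\eta_{ij}+a_{ij}b_{ij},\quad \dot\zeta_{ij}=-\zeta_{ij}-\dot p_i\times\eta_{ij}.
\end{equation}
Let $(\bar\eta_{ij},\bar\zeta_{ij})$ be the solution that vanishes at time $0$. Then $\|\bar\eta_{ij}\|\le1$ and $\|\bar\zeta_{ij}\|\le\bar v$. Let $\phi$ collect all the differences $\eta_{ij}-\bar\eta_{ij}$ and $\zeta_{ij}-\bar\zeta_{ij}$. The triangular form of \eqref{ifilt} gives
\begin{equation}\label{phi}
\|\phi(t)\|\le ce^{-(t-t_0)/2}\|\phi(t_0)\|,\qquad t\ge t_0.
\end{equation}
We also have
\begin{equation}\label{ident}
\bar\eta_{ji}=-\bar\eta_{ij},\qquad \bar\zeta_{ij}+\bar\zeta_{ji}=(p_j-p_i)\times\bar\eta_{ij}.
\end{equation}
Indeed, in each identity the difference of the two sides starts at zero and solves $\dot x=-x$. For the second one, use the first and $(p_j-p_i)\times b_{ij}=0$. Define
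\begin{align*}
\bar\xi_{ij}&:=\bar\zeta_{ij}-\tfrac12d_{ij}\,b_{ij}\times\bar\eta_{ij},\\
\bar U_{ij}&:=h\big([b_{ij}]^\times[\,\kappa^2\bar\eta_{ij}\ \ \bar\xi_{ij}\,]\big),\\
\bar S_{ij}&:=\big[\,b_{ij},\ \bar U_{ij},\ [b_{ij}]^\times\bar U_{ij}\,\big].
\end{align*}
By \eqref{ident}, $\bar\xi_{ji}=-\bar\xi_{ij}$, and hence $\bar U_{ji}=\bar U_{ij}$. The columns of $\bar U_{ij}$ are orthogonal to $b_{ij}$, so
\begin{equation}\label{W}
W_{ij}:=\bar S_{ij}\bar S_{ij}^\top=b_{ij}b_{ij}^\top+w_{ij}P_{b_{ij}}=W_{ji},
\end{equation}
where $w_{ij}:=\|\bar U_{ij}\|^2\in[0,1)$.

The next two lemmas show that a large $\kappa$ suppresses the effect of position errors without weakening the information carried by a moving link.

\begin{lem}\label{lsens}
For $j\in\mathcal M_i$ and $k\in\{i,j\}$,
\[
\|R_kS^k_{ij}-\bar S_{ij}\|\le c\kappa^2\|\phi\|+c\kappa^{-2}\min\{\kappa,\|\tilde p\|\}.
\]
\end{lem}
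\begin{proof}
Since $\bar U_{ij}=\bar U_{ji}$, it suffices to bound $R_iU^i_{ij}-\bar U_{ij}$ for either end $i$. The matrix $R_iU^i_{ij}$ is given by \eqref{U} with inertial vectors in place of body-frame vectors. The differential of $h$ at $A$ has operator norm at most $(1+\|A\|^2)^{-1/2}$.

First replace $(\eta_{ij},\zeta_{ij})$ by $(\bar\eta_{ij},\bar\zeta_{ij})$. Since $\hat d_{ij}\le\kappa$, the value of $h$ changes by at most $c\kappa^2\|\phi\|$.

Next replace $\hat d_{ij}$ by $d_{ij}$, and let $\alpha:=\|b_{ij}\times\bar\eta_{ij}\|$. The argument of $h$ moves along a segment of length $\frac12\alpha|\hat d_{ij}-d_{ij}|$. On this segment its first column has norm $\kappa^2\alpha$. The value of $h$ therefore changes by at most
\[
\frac{\alpha|\hat d_{ij}-d_{ij}|}{2\sqrt{1+\kappa^4\alpha^2}}\le\frac{|\hat d_{ij}-d_{ij}|}{2\kappa^2}.
\]
Finally, $d_{ij}\le\kappa$ implies $|\hat d_{ij}-d_{ij}|\le\min\{\kappa,\|\tilde p_i-\tilde p_j\|\}$.
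\end{proof}

\begin{lem}\label{lmove}
There is $\gamma>0$, depending only on $T,\mu,\bar v,\underline d,\bar d$, such that $\int_t^{t+T}a_{ij}w_{ij}\,ds\ge\gamma$ whenever $\{i,j\}$ is moving on $[t,t+T]$.
\end{lem}
\begin{proof}
Drop the link indices and put $q:=\|b\times\bar\eta\|^2+\|b\times\bar\xi\|^2$. This function does not involve $\kappa$ and is bounded in terms of $\bar v$ and $\bar d$. As $\kappa\ge1$, we have $w\ge q/(1+q)$. It is thus enough to bound $\int_{s_1}^{s_2}q$ from below, with $[s_1,s_2]$ as in the definition of a moving link.

Suppose that this integral tends to zero along a sequence of motions and intervals with the same constants. Shift time and space so that $s_1=0$ and $p_i(0)=0$. Put $y:=p_i\times b$ and $m:=\bar\zeta+p_i\times\bar\eta$. On $[0,s_2]$, \eqref{ifilt} gives
\begin{equation}\label{pl}
\dot{\bar\eta}=-\bar\eta+b,\qquad\dot m=-m+y.
\end{equation}
On $[0,T]$, the functions $p_i,p_j,b,\bar\eta,m$ are uniformly bounded and uniformly Lipschitz. By the Arzel\`a--Ascoli theorem, along a subsequence they converge uniformly and $s_2\to\theta$. On $[0,\theta]$ the limits satisfy \eqref{pl} and $q=0$. Hence
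\[
\bar\eta=\lambda b,\qquad P_bm=p_i\times\bar\eta=\lambda y
\]
for a continuous scalar function $\lambda$.

At a zero of $\bar\eta$ we have $\dot{\bar\eta}=b\ne0$, so there are finitely many zeros. Between them, $\lambda$, $b$ and $y$ are continuously differentiable, and \eqref{pl} gives $\dot\lambda b+\lambda\dot b=(1-\lambda)b$. Since $\dot b\perp b$, we get $\dot b=0$ and $\dot\lambda=1-\lambda$. Differentiating $P_bm=\lambda y$ now gives $(1-\lambda)y=(1-\lambda)y+\lambda\dot y$, so $\dot y=0$.

By continuity, the line $\{x:x\times b=y\}$ through the two agents is constant on $[0,\theta]$. But the displacement by at least $\mu$ passes to the limit, which is a contradiction.
\end{proof}

\subsection{Distributed Attitude Estimation}
Each follower keeps a state $X_i\in\R^{3\times3}$, transmits $Y_i:=\Pi(X_i)$, and runs
\begin{align}
\dot X_i={}&X_i[\omega_i]^\times-k_R(X_i-Y_i)\nonumber\\
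&-k_R\sum_{j\in\mathcal M_i}a_{ij}\big(Y_iS^i_{ij}-Y_jS^j_{ij}\big)(S^i_{ij})^\top.\label{Robs}
\end{align}
Leaders use $X_i=Y_i=R_i$. The attitude estimate $\hat R_i$ is any rotation nearest to $X_i$. It is not fed back, so the vector field is continuous in the state, although $\hat R_i$ may jump during the transient.

Define the errors $E_i:=X_iR_i^\top-I_3$ and $F_i:=Y_iR_i^\top-I_3$. Then $F_i$ is the projection of $E_i$ onto the compact convex set $\mathcal K-I_3$, which contains $0$. Consequently,
\begin{equation}\label{EF}
\|F_i\|\le\min\{\|E_i\|,\sqrt8\},\qquad\|\hat R_i-R_i\|\le2\|E_i\|.
\end{equation}
Multiplying \eqref{Robs} by $R_i^\top$ on the right and using \eqref{W} gives the forced system
\begin{align}
\dot E_i={}&-k_R\sum_{j\in\mathcal M_i}a_{ij}(F_i-F_j)W_{ij}\nonumber\\
&-k_R(E_i-F_i)+u_i.\label{Eerr}
\end{align}
Here $u_i$ is the error made in replacing $R_iS^i_{ij}$ and $R_jS^j_{ij}$ by $\bar S_{ij}$. All factors in the sum in \eqref{Robs} are bounded, so Lemma \ref{lsens} yields
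\begin{equation}\label{u}
\|u\|\le c\kappa^2\|\phi\|+c\kappa^{-2}\min\{\kappa,\|\tilde p\|\}.
\end{equation}

Systems of this form are input-to-state stable as soon as they are excited on the convex set alone.

\begin{lem}\label{liss}
Let $\pi$ be the projection onto a closed convex set $\mathcal D\subseteq\R^N$ containing $0$, and let $k,\lambda,\gamma,T>0$. Let $L(t)$ be measurable and symmetric, with $0\preceq L\preceq\lambda I$ and
\[
\int_t^{t+T}y^\top L(s)y\,ds\ge\gamma\|y\|^2\quad\text{for all }y\in\mathcal D,\ t\ge0.
\]
Then there are $c,\sigma>0$, depending only on $k,\lambda,\gamma,T$, such that the solutions of $\dot x=-L\pi(x)-k(x-\pi(x))+u$ satisfy
\begin{align}
\|x(t)\|\le{}&ce^{-\sigma(t-t_0)}\|x(t_0)\|\nonumber\\
&+c\int_{t_0}^te^{-\sigma(t-s)}\|u(s)\|\,ds\label{iss}
\end{align}
for all $t\ge t_0\ge0$ and all locally integrable $u$.
\end{lem}
\begin{proof}
Consider first the unforced system. Let $y:=\pi(x)$, $g:=x-y$, $\epsilon:=\min\{1,k/\lambda\}$, and
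\[
V:=\tfrac12\|x\|^2-\tfrac{1-\epsilon}2\|g\|^2.
\]
Then $\frac\epsilon2\|x\|^2\le V\le\frac12\|x\|^2$ and $\nabla V=y+\epsilon g$. Using $y^\top g\ge0$ and $\epsilon|g^\top Ly|\le\frac12y^\top Ly+\frac12\epsilon k\|g\|^2$, we obtain
\[
\dot V\le-\tfrac12y^\top Ly-\tfrac12\epsilon k\|g\|^2.
\]
Hence $J:=\int_t^{t+T}(y^\top Ly+\|g\|^2)ds\le c(V(t)-V(t+T))$.

Since $\|Ly\|^2\le\lambda y^\top Ly$, we have $\|x(s)-x(t)\|^2\le cJ$ for $s\in[t,t+T]$. By nonexpansiveness, the same bound holds for the increments of $y$ and $g$. Therefore
\[
\gamma\|y(t)\|^2\le\int_t^{t+T}y(t)^\top L(s)y(t)\,ds\le cJ,
\]
and likewise $T\|g(t)\|^2\le cJ$. Thus $V(t)\le c(V(t)-V(t+T))$. So $V$ contracts by a fixed factor on each window, and the unforced system is uniformly globally exponentially stable.

Choose $\tau$ so that every unforced solution at least halves in norm over a time $\tau$. The vector field is globally Lipschitz with constant $\lambda+k$. By Gronwall's inequality, forced solutions satisfy
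\[
\|x(t+\tau)\|\le\tfrac12\|x(t)\|+e^{(\lambda+k)\tau}\int_t^{t+\tau}\|u\|\,ds.
\]
On shorter intervals the same holds with $c$ in place of $\frac12$. Iteration gives \eqref{iss}.
\end{proof}

Two directions do not determine a general matrix. On $\mathcal K$, however, they control the distance to the identity linearly.

\begin{lem}\label{lhull}
Let $F\in\mathcal K-I_3$, and let $M\succeq0$ satisfy $\tr(M)I_3-M\succeq\mu I_3$. Then $\tr(FMF^\top)\ge\frac\mu{10}\|F\|^2$.
\end{lem}
\begin{proof}
After conjugation by a rotation, $M$ is diagonal with entries $m_1\ge m_2\ge m_3$. Since $m_2+m_3\ge\mu$, we have $m_2\ge\mu/2$. Let $f_1,f_2,f_3$ be the columns of $F$.

By Rodrigues' formula and convexity, the symmetric part of $F$ equals $B-\tr(B)I_3$ for some $B\succeq0$. From $2|B_{kl}|\le B_{kk}+B_{ll}$ we obtain
\begin{gather*}
|F_{13}+F_{31}|\le|F_{22}|,\qquad|F_{23}+F_{32}|\le|F_{11}|,\\
|F_{33}|\le|F_{11}|+|F_{22}|.
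\end{gather*}
Hence $\|f_3\|^2\le4(\|f_1\|^2+\|f_2\|^2)$, and
\[
\tr(FMF^\top)\ge\tfrac\mu2(\|f_1\|^2+\|f_2\|^2)\ge\tfrac\mu{10}\|F\|^2.
\]
\end{proof}

\begin{pro}\label{pcoer}
Let Assumptions \ref{a1}--\ref{a3} hold and let the network be bearing excited. Fix a component $\C$ and constant matrices $F_i\in\mathcal K-I_3$, with $F_i=0$ outside $\C$. Then, for all $t\ge0$, $\|F\|^2\le cQ$, where
\[
Q:=\int_t^{t+T}\sum a_{ij}\|(F_i-F_j)\bar S_{ij}\|^2ds
\]
and the sum is over the mutual links of $\mathcal E_\C$.
\end{pro}
\begin{proof}
By \eqref{W}, $W_{ij}\succeq w_{ij}I_3$. Lemma \ref{lmove} then gives
\begin{equation}\label{weld}
\|F_i-F_j\|^2\le cQ
\end{equation}
for each moving link of $\mathcal E_\C$. By the triangle inequality, \eqref{weld} also holds for any two agents in one block of Assumption \ref{a3}.

We prove by induction on $k$ that $\|F_l\|^2\le cQ$ for $l\in\C_k$. For every $(i,j)\in\mathcal B_k$ we know that $\|F_j\|^2\le cQ$, because $j$ lies in an earlier block or outside $\C$. In case a), the claim follows from \eqref{weld}.

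In case b), let $M:=\int_t^{t+T}\sum a_{ij}b_{ij}b_{ij}^\top ds$, with the sum over the mutual links of $\mathcal B_k$. Then $\tr(M)I_3-M\succeq\mu I_3$. On each of these links, write
\[
F_lb_{ij}=(F_l-F_i)b_{ij}+(F_i-F_j)b_{ij}+F_jb_{ij}.
\]
The middle term is the first column of $(F_i-F_j)\bar S_{ij}$. The other two have squared norm at most $cQ$. Squaring, summing and integrating gives $\tr(F_lMF_l^\top)\le cQ$, and Lemma \ref{lhull} proves the claim.

In case c), apply \eqref{pe} with $x_i$ equal to a fixed vector on $\C_r$ and zero elsewhere. Only the links of $\mathcal B_r$ contribute, and they are mutual. Thus b) holds as well.
\end{proof}

\begin{thm}\label{thm1}
Let Assumptions \ref{a1}--\ref{a3} hold and let the network be bearing excited. There are $c>0$ and $\sigma\in(0,\frac12)$, independent of $\kappa\ge\max\{1,\bar d\}$, such that for arbitrary continuous follower position estimates the solutions of \eqref{filt}, \eqref{Robs} satisfy, for $t\ge t_0\ge0$,
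\begin{align}
\|E(t)\|\le{}&ce^{-\sigma(t-t_0)}\big(\|E(t_0)\|+\kappa^2\|\phi(t_0)\|\big)\nonumber\\
&+\frac c{\kappa^2}\int_{t_0}^te^{-\sigma(t-s)}\min\{\kappa,\|\tilde p(s)\|\}\,ds.\label{Eiss}
\end{align}
\end{thm}
\begin{proof}
Fix a component $\C$. In \eqref{Eerr}, regard the terms $F_j$ with $j\notin\C$ as further inputs. What remains has the form of Lemma \ref{liss}, with $\mathcal D=(\mathcal K-I_3)^{|\C|}$, $k=k_R$ and
\[
(LF)_i=k_R\sum_{j\in\mathcal M_i}a_{ij}(F_i-F_j)W_{ij},
\]
where now $F_j=0$ outside $\C$. Edges inside $\C$ are two-way and $W_{ij}=W_{ji}$, so $L$ is symmetric. Its quadratic form is $k_R$ times the integrand of $Q$, and $0\preceq L\preceq2nk_RI$. By Proposition \ref{pcoer}, Lemma \ref{liss} applies with constants independent of $\kappa$.

The further inputs vanish for leaders. Otherwise they are bounded by $c\|E_j\|$ with $j$ in an earlier component. Substituting one estimate of the form \eqref{iss} into another gives an estimate of the same form with a smaller $\sigma$. Induction over the components therefore proves \eqref{iss} for $x=E$ and the input $u$ of \eqref{Eerr}. Take $\sigma<\frac12$ and insert \eqref{u} and \eqref{phi}.
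\end{proof}

In particular, the attitude errors eventually fall below $c/\kappa$, however wrong the position estimates are.

\subsection{Distributed Pose Estimation}
Each follower estimates its position by
\begin{equation}\label{pobs}
\dot{\hat p}_i=Y_iv_i-k_p\sum_{j\in\mathcal N_i}a_{ij}\hat P_{ij}(\hat p_i-\hat p_j).
\end{equation}
Here $\hat P_{ij}:=Y_iP_{b^i_{ij}}Y_i^\top$ if $i$ measures its bearing to $j$, and $\hat P_{ij}:=Y_jP_{b^j_{ji}}Y_j^\top$ otherwise. The correction is the projection term of \cite{ZZ,BT}, evaluated with the matrices $Y_i$. The complete observer has twelve states per follower and six per end of a mutual link.

Since $P_{b_{ij}}(p_i-p_j)=0$, the position error obeys
\begin{equation}\label{perr}
\dot{\tilde p}_i=-k_p\sum_{j\in\mathcal N_i}a_{ij}P_{b_{ij}}(\tilde p_i-\tilde p_j)+f_i,
\end{equation}
where
\[
f_i:=F_i\dot p_i-k_p\sum_{j\in\mathcal N_i}a_{ij}(\hat P_{ij}-P_{b_{ij}})(\hat p_i-\hat p_j).
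\]
We have $\hat P_{ij}=(I_3+F_k)P_{b_{ij}}(I_3+F_k)^\top$ with $k=i$ or $k=j$, and $\|\hat p_i-\hat p_j\|\le\bar d+2\|\tilde p\|$. Since $F$ is bounded,
\begin{equation}\label{f}
\|f\|\le c\|F\|(1+\|\tilde p\|).
\end{equation}

\begin{lem}\label{lpos}
Let Assumptions \ref{a1} and \ref{a2} hold and let the network be bearing excited. Then \eqref{iss} holds for $x=\tilde p$ and $u=f$, with constants independent of $\kappa$.
\end{lem}
\begin{proof}
On each component, apply Lemma \ref{liss} with $\mathcal D$ equal to the whole space. Its excitation hypothesis is \eqref{pe}, multiplied by $k_p$. Then combine the components as in the proof of Theorem \ref{thm1}.
\end{proof}

Let $z:=(E,\tilde p,\phi)$ be the total error. By \eqref{EF}, it also bounds $\hat R_i-R_i$. We can now state the main result.

\begin{thm}\label{thm2}
Under Assumptions \ref{a1}--\ref{a3}, the following statements are equivalent.
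\begin{enumerate}[i)]
\item The positions are uniformly localizable with known attitudes.
\item The network is bearing excited.
\item For all $k_R,k_p>0$ there are $\kappa^*,\beta>0$ with the following property. For every $\kappa\ge\kappa^*$ and $\rho>0$ there is $\Gamma>0$ such that the solutions of \eqref{filt}, \eqref{Robs}, \eqref{pobs} exist for all $t\ge t_0\ge0$ and satisfy
\begin{equation}\label{ges}
\|z(t)\|\le\Gamma e^{-\beta(t-t_0)}\|z(t_0)\|
\end{equation}
whenever $\|E(t_0)\|+\|\phi(t_0)\|\le\rho$.
\item The poses are uniformly localizable.
\end{enumerate}
\end{thm}

Neither $\kappa^*$ nor $\beta$ depends on $\rho$, and $\tilde p(t_0)$ is arbitrary. Thus one fixed observer converges from every initial state, at a common exponential rate.

\begin{proof}
\emph{i) implies ii).} Put $r_0:=\underline d/4$, and take $\tau,\delta$ from Definition \ref{dloc} for $\varepsilon=r_0/(2\sqrt n)$. Fix $t$, a component $\C$, and $x$ supported on $\C$ with $\|x\|=r_0$. The motion $(R_k,p_k+x_k)$ is a rival, and its link lengths are at least $\underline d/2$. Some $i\in\C$ has $\|x_i\|>\varepsilon$, so $\Delta_i>\delta$.

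An agent of $\mathcal V_i$ that receives from $\C$ belongs to $\C$. Hence only links of $\mathcal E_\C$ contribute to $\Delta_i$. On such a link, $b'_{kl}$ and $b_{kl}$ form an acute angle, so
\[
\|b'_{kl}-b_{kl}\|\le\sqrt2\|P_{b_{kl}}b'_{kl}\|\le\frac3{\underline d}\|P_{b_{kl}}(x_k-x_l)\|.
\]
Each link contributes at most two bearings. By the Cauchy--Schwarz inequality,
\[
\delta^2<\frac{36\tau|\mathcal E|}{\underline d^2}\int_t^{t+\tau}\sum_{\mathcal E_\C}a_{kl}\|P_{b_{kl}}(x_k-x_l)\|^2ds.
\]
By homogeneity in $x$, this is \eqref{pe} with $T=\tau$.

\emph{ii) implies iii).} The observer is locally Lipschitz in its state and measurable in time. By \eqref{ifilt}, \eqref{EF}--\eqref{u}, \eqref{perr} and \eqref{f},
\begin{equation}\label{growth}
\|\dot z\|\le c\kappa^2\|z\|.
\end{equation}
Solutions are therefore unique and complete. Take $\sigma$ small enough for both Theorem \ref{thm1} and Lemma \ref{lpos}.

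Bounding the minimum in \eqref{Eiss} by $\kappa$ gives
\[
\|E(t)\|\le c\kappa^2\rho e^{-\sigma(t-t_0)}+c/\kappa.
\]
With $t_1:=t_0+\sigma^{-1}\ln(1+\kappa^3\rho)$, it follows that
\begin{equation}\label{small}
\|F(t)\|\le\|E(t)\|\le c/\kappa\qquad\text{for }t\ge t_1.
\end{equation}
For $t\ge t_1$, \eqref{f} and \eqref{small} give $\|f\|\le c\|E\|+c\kappa^{-1}\|\tilde p\|$.

Fix $t\ge t_1$, and for a signal $x$ put
\[
|x|_*:=\sup_{t_1\le s\le t}e^{\sigma(s-t_1)/2}\|x(s)\|.
\]
Apply Theorem \ref{thm1} and Lemma \ref{lpos} from time $t_1$, now bounding the minimum by $\|\tilde p\|$. This yields
\begin{align*}
|E|_*&\le c\kappa^2\|z(t_1)\|+c\kappa^{-2}|\tilde p|_*,\\
|\tilde p|_*&\le c\|z(t_1)\|+c|E|_*+c\kappa^{-1}|\tilde p|_*.
\end{align*}
Hence $|\tilde p|_*\le c\kappa^2\|z(t_1)\|+c_0\kappa^{-1}|\tilde p|_*$, with $c_0$ independent of $\kappa$, $\rho$, $t_0$ and $t$. Let $\kappa^*:=\max\{1,\bar d,2c_0\}$. For $\kappa\ge\kappa^*$ we obtain $|\tilde p|_*+|E|_*\le c\kappa^2\|z(t_1)\|$. Together with \eqref{phi}, this gives
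\[
\|z(t)\|\le c\kappa^2e^{-\sigma(t-t_1)/2}\|z(t_1)\|,\qquad t\ge t_1.
\]
On $[t_0,t_1]$, \eqref{growth} gives $\|z(t)\|\le e^{c\kappa^2(t_1-t_0)}\|z(t_0)\|$. The length $t_1-t_0$ depends on the initial data only through $\rho$. Thus \eqref{ges} holds with $\beta=\sigma/2$.

\emph{iii) implies iv).} Fix the gains, $\kappa\ge\max\{\kappa^*,2\bar d\}$ and $\varepsilon>0$. Given a rival on $[t,t+\tau]$, start the observer at time $t$ from $X_k=R_k'(t)$, $\hat p_k=p_k'(t)$ and zero filter states. We run it twice.

The first run uses the bearings of the rival. The identities \eqref{ident} then hold for its filters, and its link lengths do not exceed $\kappa$. All correction terms vanish along the rival, so this run reproduces it exactly.

The second run uses the true bearings. Each follower has a path to a leader, so $\|p_k'(t)-p_k(t)\|\le3n\bar d$. The errors $E(t)$ and $\phi(t)$ are also bounded independently of $t$ and of the rival. By \eqref{ges}, we can choose $\tau$, independently of both, so that $\|E_i\|+\|\tilde p_i\|\le\varepsilon/2$ at time $t+\tau$.

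The states of the agents in $\mathcal V_i$, with the filters of the edges along which they receive, form a closed subsystem. It involves only the bearings counted in $\Delta_i$. In both runs the matrices $X_k$, the filter states, and the differences $\hat p_k-\hat p_l$ across links stay in a fixed bounded set. There the vector field, without the terms in $\omega_k$, is uniformly Lipschitz in the state and in the visible bearings. The terms in $\omega_k$ are linear, skew-symmetric and common to both runs, so they do not affect the norm of the difference.

By Gronwall's inequality, the two runs of this subsystem differ by at most $C\Delta_i$ on $[t,t+\tau]$, with $C$ independent of $t$ and of the rival. Taking $\delta:=\varepsilon/(4C)$ proves iv).

\emph{iv) implies i).} Statement i) concerns a subset of the rivals.
\end{proof}

The filters and the parameter $\kappa$ serve only to exploit moving links, so they can sometimes be removed.

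\begin{cor}\label{cor}
Let Assumptions \ref{a1} and \ref{a2} hold and let the network be bearing excited. Suppose that Assumption \ref{a3} holds with singleton blocks, each satisfying b) or c). Then \eqref{Robs}, \eqref{pobs} with all $U^i_{ij}$ set to zero satisfy \eqref{ges} for $z=(E,\tilde p)$ and all $k_R,k_p>0$. These hypotheses hold for every network of \cite{BT}, also after edges are added in accordance with Assumption \ref{a2}.
\end{cor}
\begin{proof}
Now \eqref{Eerr} holds with $W_{ij}=b_{ij}b_{ij}^\top$ and $u=0$. The proof of Proposition \ref{pcoer} does not need \eqref{weld}. Hence \eqref{Eiss} holds with $\phi=0$ and any value of $\kappa$, and the proof that ii) implies iii) applies. The observer itself no longer depends on $\kappa$.

For the last claim, Assumption \ref{a3} was checked in Section \ref{s3}. Keep in \eqref{pe} only the original links, whose bearings are constant. If the resulting quadratic form vanishes at $x$, then $x_i=0$ by induction along the ordering of \cite{BT}, because $x_i$ is parallel to two non-collinear bearings. The form is therefore positive definite.
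\end{proof}

\section{EXAMPLE}\label{s5}
Consider six agents with leaders $1$ and $2$, initially at
\begin{gather*}
p_1=(0,1,0),\quad p_2=(1,1,0),\quad p_3=(-1,0,0),\\
p_4=(0,0,0),\quad p_5=(1,0,0),\quad p_6=(0,0,1).
\end{gather*}
Let $\mathcal N_3=\mathcal N_4=\{1,6\}$, $\mathcal N_5=\{2,6\}$ and $\mathcal N_6=\{3,4,5\}$. All links are mutual and always visible. The agents rotate arbitrarily and translate with a common constant inertial velocity $\nu$. The followers form one component. There is no triangle, no follower sees two leaders, and every inertial bearing is constant.

\begin{pro}\label{pex}
This network is bearing excited for every $\nu$. If $\nu=0$, its poses are not uniformly localizable, so Assumption \ref{a3} cannot be omitted from Theorem \ref{thm2}. If $\nu\times b_{k6}\ne0$ for $k=3,4,5$, then all four statements of Theorem \ref{thm2} hold.
\end{pro}
\begin{proof}
The integrand of \eqref{pe} is constant in time. Suppose it vanishes at $x$. Then $x_3$ is parallel to $b_{31}$ and $x_6-x_3$ is parallel to $b_{36}$, so $x_6\perp(1,-1,-1)$. Agents $4$ and $5$ likewise give $x_6\perp(1,0,0)$ and $x_6\perp(1,0,1)$. Hence $x_6=0$. Each of $x_3,x_4,x_5$ is then parallel to two non-collinear bearings and vanishes. This proves \eqref{pe}.

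Let $\nu=0$ and $H:=\operatorname{diag}(1,1,-1)$. The bearings of each follower $i$ span a plane. Let $H_i$ be the reflection in that plane, and set
\[
p_i':=Hp_i,\qquad R_i':=HH_iR_i\in SO(3).
\]
Leave the leaders unchanged. This motion solves \eqref{kin} with the same velocities, and $b'_{ij}=Hb_{ij}$ on every link. For a follower,
\[
(R_i')^\top b'_{ij}=R_i^\top H_ib_{ij}=b^i_{ij}.
\]
The bearings of the leaders are fixed by $H$. We thus have a rival with zero discrepancy on every window, while $\|p_6'-p_6\|=2$.

If $\nu\times b_{k6}\ne0$ for $k=3,4,5$, the three links at agent $6$ are moving on every window, for a suitable $\mu$. They connect the component, so Assumption \ref{a3} holds with $r=1$, and Theorem \ref{thm2} applies.
\end{proof}

The reflected formation, translated with the same $\nu$, still produces the same bearings and angular velocities. Only the body-frame linear velocities distinguish it from the true one. Consequently, an attitude observer driven only by bearings, angular velocities and leader poses, as in \cite{BT}, cannot be correct on both motions.

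\section{CONCLUSIONS}\label{s6}
Under Assumptions \ref{a1}--\ref{a3}, the excitation needed to localize a network with known attitudes is also enough to recover all poses from body-frame measurements. For large $\kappa$, a distributed observer does so exponentially from every initial state. This strengthens the almost global theorem of \cite{BT} and extends it to translating agents and to graphs with cycles.

Assumption \ref{a3} cannot simply be removed, but we do not claim that it is necessary for each individual network. The threshold $\kappa^*$ rests on the compactness argument of Lemma \ref{lmove} and is not explicit. Adapting $\kappa$ online, and treating cycles without two-way communication or relaying, are left for future work.

\begin{thebibliography}{99}
\bibitem{ZZ} S. Zhao and D. Zelazo, ``Localizability and distributed protocols for bearing-based network localization in arbitrary dimensions,'' \emph{Automatica}, vol. 69, pp. 334--341, 2016.
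\bibitem{Tang} Z. Tang, R. Cunha, T. Hamel, and C. Silvestre, ``Relaxed bearing rigidity and bearing formation control under persistence of excitation,'' \emph{Automatica}, vol. 141, 110289, 2022.
\bibitem{TL} Z. Tang and A. Lor\'ia, ``Localization and tracking control of autonomous vehicles in time-varying bearing formation,'' \emph{IEEE Control Systems Letters}, vol. 7, pp. 1231--1236, 2023.
\bibitem{TAA} Q. V. Tran, B. D. O. Anderson, and H.-S. Ahn, ``Pose localization of leader-follower networks with direction measurements,'' \emph{Automatica}, vol. 120, 109125, 2020.
\bibitem{BT22} M. Boughellaba and A. Tayebi, ``Leader-follower bearing-based distributed pose estimation for multi-vehicle networks,'' in \emph{Proc. IEEE Conf. on Decision and Control}, 2022.
\bibitem{BT} M. Boughellaba and A. Tayebi, ``Bearing-based distributed pose estimation for multi-agent networks,'' arXiv:2304.01884, 2023.
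\bibitem{BThyb} M. Boughellaba and A. Tayebi, ``Distributed attitude estimation for multi-agent systems on $SO(3)$,'' arXiv:2304.01928, 2023.
\bibitem{Tran18} Q. V. Tran, H.-S. Ahn, and B. D. O. Anderson, ``Distributed orientation localization of multi-agent systems in 3-dimensional space with direction-only measurements,'' in \emph{Proc. IEEE Conf. on Decision and Control}, 2018, pp. 2883--2889.
\bibitem{P1} J. F. Presenza, L. J. Colombo, I. Mas, and J. I. Giribet, ``Multi-robot bearing-based pose estimation via angle rigidity,'' arXiv:2606.03931, 2026.
\bibitem{P2} J. F. Presenza, L. J. Colombo, I. Mas, and J. I. Giribet, ``Angle rigidity for pose estimation in time-varying multi-robot networks,'' arXiv:2604.11754, 2026.
\bibitem{Wang} Y. Wang \emph{et al.}, ``Certifiable mutual localization and trajectory planning for bearing-based robot swarm,'' arXiv:2401.07784, 2024.
\bibitem{Batista} P. Batista, C. Silvestre, and P. Oliveira, ``A GES attitude observer with single vector observations,'' \emph{Automatica}, vol. 48, 2012.
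\bibitem{LeeAhn} B.-H. Lee and H.-S. Ahn, ``Distributed formation control via global orientation estimation,'' \emph{Automatica}, vol. 73, pp. 125--129, 2016.
\bibitem{Yi} B. Yi, L. Wang, and I. R. Manchester, ``Attitude estimation from vector measurements: Necessary and sufficient conditions and convergent observer design,'' arXiv:2206.13058, 2022.
\bibitem{SPW} J. Saunderson, P. A. Parrilo, and A. S. Willsky, ``Semidefinite descriptions of the convex hull of rotation matrices,'' \emph{SIAM J. Optimization}, vol. 25, 2015.
\bibitem{Matni} N. Matni and M. B. Horowitz, ``A convex approach to consensus on $SO(n)$,'' in \emph{Proc. Allerton Conf.}, 2014.
\bibitem{Rob} S. M. Robinson, ``Normal maps induced by linear transformations,'' \emph{Mathematics of Operations Research}, vol. 17, 1992.
\bibitem{And} B. D. O. Anderson, ``Exponential stability of linear equations arising in adaptive identification,'' \emph{IEEE Trans. Automatic Control}, vol. 22, 1977.
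\end{thebibliography}
\end{document}
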